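# Beyond Suffix Coupling: A Short Proof of the CPPO Policy-Improvement Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for LLM reinforcement learning rest on bounds for the error of a token-level surrogate. Mao et al. (2026) proved such a bound for Cumulative Prefix-divergence Policy Optimization (CPPO), which limits the weighted average divergence of every prefix. Their proof telescopes the likelihood ratio and then couples the suffixes generated by the two policies. We prove the same theorem, with the same hypotheses and constant, without either step. If $A$ and $B$ are the total amounts by which the token ratios of a response lie above and below one, then Bernoulli's inequality shows that their product is at least $(1+A)(1-B)$. The linear part is the surrogate. Only $AB$ remains, and one conditional expectation bounds it by token-level divergences. The same inequality shows that the constant in the theorem cannot be lowered.

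## 1 Introduction

Reinforcement learning with verifiable rewards updates a target policy $\pi$ on responses drawn from a rollout policy $\mu$. The exact importance weight of a response is a product of token ratios, while practical objectives use their sum. A policy-improvement bound states how much this replacement can cost (Kakade and Langford, 2002; Schulman et al., 2015).

For horizon $T$ and rewards bounded by $\xi$, Qi et al. (2026) bound the cost by $2\xi T(T-1)\delta^2$ when each token-level total-variation (TV) divergence is at most $\delta$. Li et al. (2025) refine this by keeping the expected divergence at each position. The main theorem of Mao et al. (2026) replaces one factor $\delta$ by a budget $\delta_b$ on weighted prefix averages.

All three arguments compare **distributions over sequences**. They rewrite the surrogate error so that the distance between two such distributions appears, and then need a separate result to return to single tokens. We instead use an inequality between real numbers that holds **on each response**. After the initial importance-sampling step, every expectation is under $\mu$, and the only divergence is between next-token distributions.

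We contribute the following:

- We give a self-contained proof of the CPPO bound at full strength. It uses no performance difference lemma, suffix likelihood ratio, sequence-level divergence, or coupling. Its last step, a summation of the prefix constraints, is that of Mao et al.
- We use an equality case of the pointwise inequality to construct policies that approach the bound.

## 2 Preliminaries

A prompt $x$ is drawn from a fixed distribution, and a policy produces $y=(y_1,\dots,y_T)$ over a finite vocabulary, sampling $y_t$ given $s_t=(x,y_{<t})$. The reward satisfies $|R(x,y)|\le\xi$, and $J(\pi):=\mathbb E_\pi[R]$. As in Mao et al. (2026), $\mu$ and $\pi$ have common support.

### 2.1 Token-level surrogate and divergence

The token ratio, surrogate, and token-level divergence are

$$
\rho_t:=\frac{\pi(y_t\mid s_t)}{\mu(y_t\mid s_t)},\qquad
L'_\mu(\pi):=\mathbb E_\mu\Big[R\sum_{t=1}^T(\rho_t-1)\Big],\qquad
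D_t:=\frac12\sum_v\big|\pi(v\mid s_t)-\mu(v\mid s_t)\big| .
$$

### 2.2 From token ratios to gains and losses

Define the gain and loss at each token, and their totals, by

$$
a_t:=\max(\rho_t-1,0),\qquad b_t:=\max(1-\rho_t,0),\qquad
A:=\sum_{t=1}^Ta_t,\qquad B:=\sum_{t=1}^Tb_t .
$$

Then $a_tb_t=0$ and $b_t\le1$. Under $\mu$ and given $s_t$, the difference $a_t-b_t=\rho_t-1$ has mean $0$, and the sum $a_t+b_t=|\rho_t-1|$ has mean $2D_t$. Hence

$$
\mathbb E_\mu[a_t\mid s_t]=\mathbb E_\mu[b_t\mid s_t]=D_t. \tag{1}
$$

## 3 The CPPO Bound

Section 3.1 isolates the term by which the surrogate can overestimate the improvement. Section 3.2 states the resulting theorem.

### 3.1 Gain–loss interaction in the surrogate error

Consider the error made by linearizing the importance weight,

$$
Q:=\prod_{t=1}^T\rho_t-1-\sum_{t=1}^T(\rho_t-1).
$$

If all token ratios lie on the same side of one, Bernoulli's inequality gives $Q\ge0$. A negative error therefore requires a gain at one token and a loss at another. Treating gains and losses separately gives, on every response,

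$$
Q\ge-AB \tag{2}
$$

(Lemma 2, Appendix B.1). The product $AB$ is a sum over pairs of distinct positions, and position $t$ is the earlier member of $T-t$ pairs. This count is the remaining-horizon coefficient that motivates CPPO.

### 3.2 Improvement bound under prefix constraints

Fix weights $w_t>0$, thresholds $c_t>0$, and a budget $\delta_b>0$, and put $\bar\ell:=\max_t c_t/w_t$. The CPPO constraints are

$$
w_tD_t\le c_t\quad(1\le t\le T),\qquad\quad
\sum_{t=1}^m w_tD_t\le\delta_b\sum_{t=1}^m w_t\quad(1\le m<T). \tag{3}
$$

**Theorem 1 (CPPO policy-improvement bound; Mao et al., 2026).** *Put $\lambda_t:=4\xi\bar\ell(T-t)$ and $r_t:=\lambda_t/w_t$. If (3) holds $\mu$-almost surely and $r_1\ge\dots\ge r_{T-1}$, then*

$$
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi T(T-1)\,\bar\ell\,\delta_b. \tag{4}
$$

*If moreover $c_t\equiv\delta$ and $w_t\in[w_{\min},1]$ with $w_{\min}>0$, then*

$$
J(\pi)-J(\mu)\ \ge\ L'_\mu(\pi)-2\xi T(T-1)\,\delta\,\frac{\delta_b}{w_{\min}}. \tag{5}
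$$

The complete proof is in Appendices B.1 and B.2. It integrates (2), conditions on the later token of each pair, and adds up the prefix constraints.

**Two-sided bound.** The argument also applies to $-R$. It therefore bounds $|J(\pi)-J(\mu)-L'_\mu(\pi)|$ by the same penalty, as the original proof does.

**Sharpness.** Equality holds in (2) on responses with exactly one gain and one loss. Rewarding those responses shows that the factor $2$ in (4) cannot be reduced for any $T\ge2$ (Proposition 3, Appendix B.3).

## 4 Conclusion

The CPPO guarantee does not require tracking how a deviation changes the distribution of later tokens. Bernoulli's inequality reduces the surrogate error to products of one gain and one loss, and these are controlled directly by next-token divergences.

## Appendix A: Related work

Earlier arguments fall into three groups according to how they handle the product of token ratios.

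**Sequence-distribution arguments.** Kakade and Langford (2002) and Schulman et al. (2015) combine a performance difference identity with a bound on the shift in state distribution. Qi et al. (2026) give a finite-horizon version using the TV distance between suffix laws. Yoon et al. (2026) and Hu et al. (2026) also argue by telescoping or coupling.

The closest results are the Adaptive bound of Li et al. (2025) and the proof of Mao et al. (2026). The latter establishes a telescoping identity, constructs a stepwise maximal coupling of suffixes, combines the two through the suffix likelihood ratio, and ends with Abel summation. Its first three stages bound the error by $\sum_t\lambda_t\mathbb E_\mu D_t$, an estimate that also appears in Li et al. for rewards in $[0,1]$. The contribution here is the direct derivation of that estimate from (2). Step 3 below is the Abel summation of Mao et al., written as a nonnegative combination of constraints.

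**Expansions in token ratios.** Zheng et al. (2025) obtain the surrogate by discarding the nonlinear terms of $\prod_t(1+(\rho_t-1))$. Tang et al. (2020) express higher-order corrections through products of ratio deviations at distinct times. Inequality (2) keeps only the opposite-sign second-order terms and has no remainder.

**Pointwise lower bounds.** Bounding an importance ratio from below when rewards are nonnegative is an established device. Le Roux (2016) and Liang and Vlassis (2022) use $z\ge1+\log z$, and the latter note that rewards can be shifted to be nonnegative. We apply this device with the classical Bernoulli–Weierstrass product inequality, which produces $L'_\mu$ in place of a log-likelihood surrogate. We are not aware of an earlier proof of a TV trust-region bound by this route.

## Appendix B: Full Proofs

### B.1 Pointwise bound via Bernoulli's inequality

**Lemma 2 (Gain–loss inequality).** *On every response, $\prod_t\rho_t\ge(1+A)(1-B)$. Equivalently, $Q\ge-AB$.*

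*Proof.* Bernoulli's inequality states that $\prod_t(1+z_t)\ge1+\sum_tz_t$ when the $z_t$ all lie in $[0,\infty)$ or all lie in $[-1,0]$. It follows by induction, since $(1+S)(1+z)\ge1+S+z$ whenever $Sz\ge0$. Applying it to $z_t=a_t$ and then to $z_t=-b_t$,

$$
\prod_t\rho_t=\prod_t(1+a_t)\prod_t(1-b_t)\ \ge\ (1+A)\prod_t(1-b_t)\ \ge\ (1+A)(1-B),
$$

where the factor left unchanged in each inequality is nonnegative. Subtracting $1+\sum_t(\rho_t-1)=1+A-B$ gives $Q\ge-AB$. ∎

### B.2 CPPO policy-improvement bound (Theorem 1)

*Proof.* All expectations are under $\mu$.

*Step 1: integrate the pointwise bound.* The product $\prod_t\rho_t$ is the likelihood ratio of the response. It has mean one, as does each $\rho_t$, so $\mathbb E[Q]=0$. Since $0\le R+\xi\le2\xi$, Lemma 2 gives

$$
J(\pi)-J(\mu)-L'_\mu(\pi)=\mathbb E[RQ]=\mathbb E[(R+\xi)Q]\ \ge\ -2\xi\,\mathbb E[AB].
$$

*Step 2: condition at the later token of each pair.* The diagonal terms $a_tb_t$ of $AB$ vanish. For $t<j$, the state $s_j$ determines $a_t$ and $b_t$. By (1) and $D_j\le\bar\ell$,

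$$
\mathbb E[AB]=\sum_{t<j}\mathbb E[a_tb_j+b_ta_j]=\sum_{t<j}\mathbb E[(a_t+b_t)D_j]\ \le\ 2\bar\ell\sum_{t<T}(T-t)\,\mathbb E[D_t].
$$

Thus $2\xi\,\mathbb E[AB]\le\sum_{t<T}\lambda_t\mathbb E[D_t]$.

*Step 3: add the prefix constraints.* Note that $r_T=0$. For each $m<T$, multiply $\sum_{t\le m}w_t(D_t-\delta_b)\le0$ by $r_m-r_{m+1}\ge0$, and add the results. The total coefficient of $D_t-\delta_b$ is $w_t(r_t-r_T)=\lambda_t$. Taking expectations,

$$
\sum_{t<T}\lambda_t\mathbb E[D_t]\ \le\ \delta_b\sum_{t<T}\lambda_t=2\xi T(T-1)\,\bar\ell\,\delta_b .
$$

The three steps give (4). Under the additional hypotheses, $\bar\ell\le\delta/w_{\min}$, which gives (5). ∎

### B.3 Sharpness of the constant

This subsection is not needed for Theorem 1. Mao et al. observe that the summation in Step 3 is tight over numerical sequences of divergences. The next example shows that actual policies approach the whole bound, including when $\delta_b$ is much smaller than $\bar\ell$. It uses one admissible weight schedule and does not claim optimality for every schedule.

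**Proposition 3 (Asymptotic equality).** *Let $2\le k\le T$ and $0<\ell<1/4$. There is an instance satisfying the hypotheses of (4), with $\bar\ell=\ell$ and $\delta_b=\ell\,\frac{k(k-1)}{T(T-1)}$, in which*

$$
J(\pi)-J(\mu)-L'_\mu(\pi)=-(1-4\ell)^{k-2}\cdot2\xi T(T-1)\,\bar\ell\,\delta_b .
$$

*The factor $(1-4\ell)^{k-2}$ equals one for $k=2$, and for each fixed $k$ it tends to one as $\ell\to0$.*

*Proof.* Take $w_t=T-t$ for $t<T$, $w_T=1$, and $c_t=\ell w_t$, so that $r_1=\dots=r_{T-1}$. On the vocabulary $\{+,-,0\}$, let $\mu=(2\ell,2\ell,1-4\ell)$ at every state. Let $\pi=(3\ell,\ell,1-4\ell)$ at the last $k$ positions and $\pi=\mu$ before them.

Then $D_t=\ell$ at the last $k$ positions and $D_t=0$ before them. The weighted prefix averages are therefore non-decreasing. They reach $\delta_b$ at $m=T-1$, so (3) holds.

Let $G$ be the event that the last $k$ tokens contain exactly one $+$ and exactly one $-$. Set $R=\xi$ on $G$ and $R=-\xi$ elsewhere. On $G$ we have $Q=\frac32\cdot\frac12-1=-\frac14$, and

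$$
\Pr\nolimits_\mu(G)=k(k-1)(2\ell)^2(1-4\ell)^{k-2}.
$$

By the equalities in Step 1, the surrogate error is

$$
\mathbb E_\mu[(R+\xi)Q]=-\tfrac{\xi}{2}\Pr\nolimits_\mu(G)=-2\xi\,k(k-1)\,\ell^2(1-4\ell)^{k-2}.
$$

Substituting $k(k-1)\ell=T(T-1)\delta_b$ finishes the proof. ∎
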